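# THE DETECTABILITY THRESHOLD OF AN ARBITRARY HIDDEN WEIGHTED GRAPH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, up to a constant factor, the noise level at which an arbitrary graph with bounded nonnegative weights can be detected when it is hidden in a noisy network. Matching bounds were previously known for particular shapes and, less precisely, for unweighted graphs of constant signal strength. Our threshold is the largest of three explicit quantities, computed from the densest subgraph, the degrees and the codegrees. It is attained under every independent noise of bounded variance, and it cannot be improved for Gaussian noise or random graphs. For any number of cliques of different sizes and strengths, one test attains it with no information on the cliques. We also show that the formula suggested by earlier work is always correct up to a logarithmic factor, but not up to a constant.

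*Index Terms*— Community detection, planted subgraph, second moment method, distribution-free test

## 1. INTRODUCTION

This paper studies when a group of unusually strong connections can be noticed in a noisy network. Such a group need not be homogeneous. It may consist of many cliques of different sizes and strengths, or have no clique structure at all.

Liu and Liu [11] proposed a spectral detectability condition for heterogeneous cliques observed through independent zero-mean noise, and asked how to proceed without knowing the cliques' number or statistics. The limits of detection by arbitrary tests are known for one dense block [3, 4], one bipartite block [6], and shapes such as stars and matchings [1]. The closest work is that of Elimelech and Huleihel [9], who plant an arbitrary unweighted graph in a random graph on $N$ nodes. They describe the threshold through its maximum density, maximum degree and number of edges. For constant signal strength they prove this description up to factors $N^{\varepsilon}$ in the last two quantities. For weaker signals their bounds match on particular families, and they note that the bounds are not tight in general.

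Two questions therefore remain: 1) What is the detectability condition for an arbitrary hidden structure, and does it require knowledge of the noise law? 2) For heterogeneous cliques, can it be attained without prior information on them?

Theorem 5 answers the first question for every weighted graph. In particular, it settles the statistical problem of [9] up to constants whenever the planted and background edge probabilities are of the same order and the latter is at most $1/2$. Theorem 7 answers the second. Here *detectability* means the existence of a reliable test against a known background level. We make no claim about running time or about partitioning, which is the sense of the word in [11].

Section 2 sets up the problem and constructs a test for unknown noise. Section 3 proves the main results, Section 4 evaluates the threshold on examples, and Section 5 concludes.

## 2. PROBLEM FORMULATION AND PRELIMINARIES

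A *signal* is a nonzero symmetric $N\times N$ matrix $x$ with nonnegative entries and zero diagonal. For a permutation $\pi$, write $x^\pi_{uv}=x_{\pi u,\pi v}$. For $u<v$ we observe

$$H_0:\ \tilde W_{uv}=w_0+R_{uv},\qquad H_1:\ \tilde W_{uv}=w_0+x^\pi_{uv}+R_{uv}.$$

The level $w_0$ is known and $\pi$ is not. The noise is *admissible* if the $R_{uv}$ are independent, with mean zero and variance at most $\sigma^2$. Their laws may depend on the pair and on the hypothesis. Two examples are *Gaussian noise* of variance $\sigma^2$, and *Bernoulli noise*, where $\tilde W$ is the adjacency matrix of a random graph. The *risk* of a test is its false alarm probability plus its worst-case miss probability.

Put $\ell=\log N$. For a nonempty set $S$ of nodes, define

$$d_v=\sum_u x_{uv},\qquad \kappa=\max_S\frac1{|S|}\sum_{u,v\in S}x_{uv}^2,\qquad \langle x_u,x_{u'}\rangle_S=\sum_{v\in S}x_{uv}x_{u'v},$$

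and $U_S=\{u\notin S:\langle x_u,x_u\rangle_S\le\kappa\}$. Double sums run over ordered pairs, including equal ones. Let $\sigma_1,\sigma_2,\sigma_3$ be the infima of the $s>0$ satisfying, respectively,

$$\kappa\le s^2\ell, \tag{1}$$

$$\sum_{v,v'}\Big(e^{d_vd_{v'}/(Ns^2)}-1\Big)\le N, \tag{2}$$

$$\sum_{u,u'\in U_S}\Big(e^{\langle x_u,x_{u'}\rangle_S/s^2}-1\Big)\le N|S|\ell\quad\text{for all }S. \tag{3}$$

The threshold will be

$$\Lambda(x)=\max\{\sigma_1,\sigma_2,\sigma_3\}.$$

It satisfies $\Lambda(tx)=t\Lambda(x)$. Keeping the linear terms, the quadratic terms or one summand of (2) gives

$$\sum_v d_v\le\sigma_2N,\qquad \sum_vd_v^2\le2\sigma_2^2N^{3/2},\qquad \max_vd_v^2\le2\sigma_2^2N\ell. \tag{4}$$

At most $2|S|$ nodes lie outside $U_S$. Indeed, if $m$ nodes lie outside $S\cup U_S$, the definition of $\kappa$, applied to their union with $S$, gives $2m\kappa\le\kappa(|S|+m)$.

For any square matrix $y$, let

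$$Z(y)=E\,e^{\langle y,y^\pi\rangle},\qquad \langle y,y'\rangle=\sum_{u,v}y_{uv}y'_{uv},$$

with $\pi$ uniform. For a set $T$ of signals, let $Z_*(T)$ be the infimum of $Ee^{\langle x,x'\rangle}$ over independent $x,x'$ with a common finitely supported law on $T$.

The map $\phi(y)=(y^{\otimes j}/\sqrt{j!})_{j\ge1}$ satisfies $\langle\phi(y),\phi(y')\rangle=e^{\langle y,y'\rangle}-1$. Thus $Ee^{\langle x,x'\rangle}=1+\|E\phi(x)\|^2$. Averaging over relabelings cannot increase this norm, so $Z(x)$ equals $Z_*$ of the set of relabelings of $x$.

We first show that a large $Z_*$ yields a test for all admissible noises at once. For Gaussian noise, a related comparison between testing and the smallest second moment appears in [2, Theorem 2]. Our quadratic correction is in the spirit of Catoni's mean estimator [5].

**Proposition 1.** *Let $\sigma=1$, let $T$ be a set of signals with entries at most $B$, and put $\gamma^2=\log(1+B^2/4)/(2B^2)$. One test has risk at most $2Z_*(\gamma T)^{-1/2}$ against all $x\in T$ and all admissible noises.*

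*Proof.* Number the pairs $1,\dots,m$ and put $Y_j=\tilde W_j-w_0$. Let $\Phi(x)=(\prod_{j\in I}(x_j/2))_{I\subseteq[m]}$. By concavity of the logarithm,

$$\langle\Phi(x),\Phi(x')\rangle=\prod_j(1+x_jx_j'/4)\ge e^{\langle\gamma x,\gamma x'\rangle}.$$

Let $\theta$ be the point of least norm in the closed convex hull of $\Phi(T)$. Then $\rho:=\|\theta\|\ge Z_*(\gamma T)^{1/2}$, and $\langle\theta,\Phi(x)\rangle\ge\rho^2$ on $T$. Hence the multilinear polynomial $g(z)=\rho^{-1}\sum_I\theta_I\prod_{j\in I}z_j$ satisfies $g(x/2)\ge\rho$ on $T$.

With independent uniform signs $\xi_j$, define

$$\zeta_j=\tfrac12\Big(Y_j+\xi_j\sqrt{Y_j^2+2}\Big),\qquad F=E_\xi\, g(\zeta)^2,$$

and reject $H_0$ when $F\ge\rho$. Under $H_0$ the $\zeta_j$ are independent and centered, with variance at most one. So $EF\le1$, and the false alarm probability is at most $1/\rho$.

Now let $Y=x+R$ with $x\in T$, and put

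$$F_j=E_\xi\, g(\zeta_1,\dots,\zeta_j,x_{j+1}/2,\dots,x_m/2)^2.$$

Condition on $Y_1,\dots,Y_{j-1}$ and suppose $F_{j-1}>0$. Since $g$ is affine in its $j$th argument, there are $a,b\in L^2(\xi_1,\dots,\xi_{j-1})$ with

$$F_{j-1}=\|a\|^2,\qquad F_j=\|a+bR_j\|^2+\|b\|^2(Y_j^2+2).$$

Put $t=\langle a,b\rangle/\|a\|^2$ and $z=tx_j$. Projecting onto $a$ gives $F_j\ge F_{j-1}f$, where

$$f=(1+tR_j)^2+(z+tR_j)^2+2t^2=\tfrac12(X^2+D),$$

with $X=1+z+2tR_j$ and $D=(1-z)^2+4t^2>0$. In particular $F_j>0$.

For every real $p$, Cauchy–Schwarz gives $(X^2+D)^{-1}\le p^2+(1-pX)^2/D$. We take expectations, use $\operatorname{Var}X\le4t^2$, and minimize over $p$:

$$E\frac1f\le\frac2D\min_p\Big[p^2(D+4t^2)+(1-p(1+z))^2\Big]=\frac{D+4t^2}{D(1+z^2+4t^2)}\le1.$$

The last step holds because $D(4t^2+z^2)\ge(2t(1-z)+2tz)^2=4t^2$. By induction, $E[1/F]\le1/F_0\le\rho^{-2}$. Markov's inequality bounds the miss probability by $1/\rho$. □

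## 3. OVERLAP ANALYSIS OVER ARBITRARY HIDDEN STRUCTURES

Fix $B\ge1$. Throughout, $C$ denotes constants depending only on $B$, and $N$ is larger than such a constant.

### 3.1. Overlap analysis

We show that $Z(x)$ is close to one when $\Lambda(x)$ is small, and large when $\Lambda(x)$ is large. The first lemma collects the tools. Splitting the hidden graph into pieces is also a strategy of [9], and the random bipartition below is the usual decoupling device [7].

**Lemma 2.** *All matrices below are nonnegative.*

*(i) $Z(y^T)=Z(y)$. If $y$ is entrywise at most a convex combination of matrices $y_i$, then $Z(y)\le\max_iZ(y_i)$.*

*(ii) For a uniform bijection $\pi$ between two sets of size $m$,*

$$E\exp\sum_uh_{u,\pi u}\le\exp\Big(\frac3m\sum_{u,u'}(e^{h_{uu'}}-1)\Big).$$

*(iii) If $y$ has zero diagonal, then $Z(y/4)\le Ee^{6G}$, where*

$$G=\frac1N\sum_{u,u'}(e^{h_{uu'}}-1),\qquad h_{uu'}=\sum_vy_{uv}\,y_{u',\pi v}.$$

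*Proof.* (i) Invariance under transposition and monotonicity are clear. Jensen's inequality bounds $Z(y)$ by an average of the numbers

$$Ee^{\langle y_i,y_j^\pi\rangle}=1+\langle E\phi(y_i^\pi),E\phi(y_j^\pi)\rangle.$$

By Cauchy–Schwarz each is at most $\max_iZ(y_i)$.

(ii) Expand $\prod_u(1+(e^{h_{u,\pi u}}-1))$. A prescribed set of $r$ assignments $u\mapsto u'$ has probability at most $(m-r)!/m!\le(3/m)^r$. Summing over all sets of assignments gives the bound.

(iii) Let $A$ be a uniform set of $\lceil N/2\rceil$ nodes, and let $y^A$ retain the entries of $y$ in $A\times A^c$. Then $y/4\le E_Ay^A$, so by (i) it suffices to bound each $Z(y^A)$. Given $\pi$ on $A^c$, we have $\langle y^A,(y^A)^\pi\rangle=\sum_{u\in A}h^A_{u,\pi u}$ for a fixed matrix $h^A\le h$. Apply (ii) to $\pi$ on $A$. □

Part (ii), condition (2) and convexity give

$$E\exp\Big(\frac KN\sum_vd_vd_{\pi v}\Big)\le e^{3K\sigma_2^2}\qquad\text{when }0\le K\sigma_2^2\le1. \tag{5}$$

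**Lemma 3.** *If $x$ has entries at most $B$ and $\Lambda(x)\le1/C$, then $\log Z(x)\le C\Lambda(x)^2+N^{-0.004}$.*

*Proof.* After replacing $x$ by $16x$ and $B$ by $16B$, it suffices to bound $Z(x/16)$. Put $\beta=e^{B^2}$ and $\eta=\Lambda(x)^2$. We may assume $\eta\le\min\{10^{-4},1/(12\beta)\}$. By (1) and (4),

$$\kappa\le\eta\ell,\qquad\sum_vd_v\le N,\qquad d_v^2\le N\ell.$$

*Step 1: orientation.* We delete the nodes one at a time. When $u$ is deleted, set $y_{uv}=x_{uv}$ for the remaining nodes $v$, and $y_{uv}=0$ for the others. Then $x=y+y^T$. We can choose the order so that

$$\sum_vy_{uv}^2\le2\kappa,\qquad\sum_vy_{uv}\le N^{0.4}\qquad\text{for all }u. \tag{6}$$

To see this, note that at most $N^{0.6}$ nodes have $d_u>N^{0.4}$. While at least $2N^{0.6}$ nodes remain, at least half of them have $d_u\le N^{0.4}$. By the definition of $\kappa$, one of those has squared weight at most $2\kappa$ into the remaining set, and we delete it. Afterwards we delete any node with squared weight at most $\kappa$ into the remaining set. Its row sum is at most $(2N^{0.6}\kappa)^{1/2}\le N^{0.4}$.

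Let $H=\{v:d_v>N^{0.49}\}$, so that $|H|\le N^{0.51}$. Split $y=y'+y''$, where $y'$ keeps the columns outside $H$ and $y''$ those in $H$. Lemma 2(i) gives

$$Z(x/16)\le\max\{Z(y'/4),Z(y''/4)\}.$$

From now on $y$ denotes either piece. It satisfies (6), and by Lemma 2(iii) we must bound $Ee^{6G}$.

*Step 2: expansion.* Let $c=y^Ty$. Its row $c_v$ equals $\sum_uy_{uv}y_u$, so (6) gives

$$\|c_v\|_2\le d_v\sqrt\ell,\qquad\sum_{v,w}c_{vw}\le N^{1.4},\qquad e^{h_{uu'}}\le N^{2\eta}. \tag{7}$$

Fix $u,u'$ and put $a_v=e^{y_{uv}y_{u',\pi v}}-1\le\beta y_{uv}y_{u',\pi v}$. Let $J$ be any set of nodes, and let $h^J$ be the sum defining $h$, restricted to $v\in J$. A nonempty set of nodes lies in $J$, is a singleton, or contains some $v\notin J$ and some $w\ne v$. Expanding $\prod_v(1+a_v)$ therefore gives

$$e^{h_{uu'}}-1\le(e^{h^J_{uu'}}-1)+\sum_va_v+e^{h_{uu'}}\sum_{v\notin J}\sum_{w\ne v}a_va_w.$$

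Summing over $u,u'$ yields

$$G\le G_J+\frac\beta N\sum_vd_vd_{\pi v}+Q_J, \tag{8}$$

where

$$G_J=\frac1N\sum_{u,u'}(e^{h^J_{uu'}}-1),\qquad Q_J=\beta^2N^{2\eta-1}\sum_{v\notin J}\sum_{w\ne v}c_{vw}c_{\pi v,\pi w}.$$

The set $J$ may depend on $\pi$. By (5), (8) and Cauchy–Schwarz,

$$\log Ee^{6G}\le18\beta\eta+\tfrac12\log Ee^{12(G_J+Q_J)}.$$

It remains to choose $J$ so that the last logarithm is at most $N^{-0.004}$.

*Step 3: columns outside $H$.* Take $J=\emptyset$. Let $z$ be $14\beta N^{\eta-1/2}c$ with its diagonal set to zero. Then $Ee^{12Q_\emptyset}\le Z(z/4)$.

The matrix $z$ is symmetric. By (7), its rows have norm at most $14\beta N^{\eta-0.01}\sqrt\ell\le1/4$. Its row sums $\tilde d_v$ satisfy $\tilde d_v\le\sqrt N/4$ and $\sum_v\tilde d_v\le14\beta N^{0.9+\eta}$. Apply parts (iii) and (ii) of Lemma 2, each time using $e^t-1\le2t$ on $[0,1]$:

$$Z(z/4)\le E\exp\Big(\frac{12}N\sum_v\tilde d_v\tilde d_{\pi v}\Big)\le\exp\Big(\frac{72}{N^2}\Big(\sum_v\tilde d_v\Big)^2\Big)\le\exp(N^{-0.1}).$$

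*Step 4: columns in $H$.* Only the nodes of $M=\{v\in H:\pi v\in H\}$ contribute to $h$ and $Q_J$. Call distinct $v,w\in H$ *linked* if $c_{vw}\ge N^{0.43}$. By (7), each node is linked to at most $N^{0.14}\ell^2\le N^{0.15}$ others.

If $|M|>N^{0.03}$, take $J=M$, so that $Q_J=0$. Otherwise let $J$ consist of the nodes of $M$ linked to another node of $M$. Every entry of $c$ is at most $\sqrt N\ell$, so in this case

$$Q_J\le\beta^2N^{2\eta-1}\cdot N^{0.06}\cdot N^{0.43}\cdot\sqrt N\ell\le N^{-0.005}.$$

To bound $G_J$, put $\Psi(S)=\|\sum_u\phi((y_{uv})_{v\in S})\|^2$ for $S\subseteq H$. Cauchy–Schwarz gives $NG_J\le\sqrt{\Psi(J)\Psi(\pi J)}$. Split the sum over $u$ into $U_S$ and its complement. By (3), convexity and $y\le x$, the first part has squared norm at most $\eta N|S|\ell$. The second has at most $2|S|$ terms, each of squared norm at most $N^{2\eta}$. Since $|S|\le N^{0.51}$,

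$$\Psi(S)\le2\eta N|S|\ell+8|S|^2N^{2\eta}\le3\cdot10^{-4}N|S|\ell.$$

Hence $e^{12G_J}\le N^{0.004|J|}$.

Finally we bound the law of $|J|$. A fixed $r$-subset of $H$ lies in $M$ with probability at most $(|H|/N)^r\le N^{-0.49r}$. For $r>N^{0.03}$ this gives

$$P(|J|=r)\le\binom{|H|}rN^{-0.49r}\le(3N^{-0.01})^r.$$

If $1\le|J|=r\le N^{0.03}$, then $J$ has no isolated node in the link graph it induces, so $r\ge2$. List such a set component by component, with each node after the first of its component linked to an earlier node. At most $r/2$ nodes start a component, with at most $N^{0.51}$ choices each. Every other node has at most $rN^{0.15}\le N^{0.18}$ choices. There are at most $2^r$ patterns of starting positions. Therefore

$$P(|J|=r)\le(2N^{0.345})^rN^{-0.49r}=(2N^{-0.145})^r.$$

Summing both ranges gives $EN^{0.004|J|}\le1+N^{-0.1}$. Thus

$$\log Ee^{12(G_J+Q_J)}\le N^{-0.1}+12N^{-0.005}\le N^{-0.004}.\qquad\square$$

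For the converse we use two classical facts. Every positive square matrix can be written as $D_1QD_2$, with $D_1,D_2$ positive diagonal and $Q$ doubly stochastic [12]. Every doubly stochastic $n\times n$ matrix has permanent at least $n!/n^n$ [8, 10]. Write $(e^{h_{uu'}})=D_1QD_2$, and note that $\sum P\log(Q/P)\le0$ for every positive doubly stochastic $P$. It follows that

$$\log E\exp\sum_uh_{u,\pi u}\ \ge\ \log\det(D_1D_2)-n\log n\ \ge\ \sum_{u,u'}P_{uu'}\big(h_{uu'}-\log(nP_{uu'})\big). \tag{9}$$

**Lemma 4.** *(i) For $K>1$, $Z_*(\{x:\sigma_2(x)\ge K\})\ge K^2$. (ii) Every signal satisfies $Z(x)\ge\Lambda(x)^2/256$.*

*Proof.* (i) We count stars, as in [13]. Put $a_j(x)=\sum_vd_v^j/\sqrt{N^{j+1}j!}$. If $\sigma_2\ge K$, expanding (2) gives $\sum_{j\ge1}a_j^2K^{-2j}\ge1$, and hence $\sum_{j\ge1}a_jK^{-j}\ge1$. Averaging over any law on such signals and applying Cauchy–Schwarz gives $\sum_{j\ge1}(Ea_j)^2\ge K^2-1$.

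Let $I_v$ be the indicator matrix of row $v$. The tensor $\sum_vI_v^{\otimes j}$ has squared norm $N^{j+1}$, and its inner product with $x^{\otimes j}$ is $\sum_vd_v^j$. So $\|E\phi(x)\|^2\ge\sum_{j\ge1}(Ea_j)^2$, proving (i).

(ii) We may assume $\Lambda\ge16$, since $Z\ge1$. If $\sigma_2=\Lambda$, use (i).

A uniform permutation fixes a set $S$ pointwise with probability at least $N^{-|S|}$. If $\sigma_1\ge\Lambda/4$, take $S$ attaining $\kappa$ to get

$$Z(x)\ge N^{-|S|}e^{\kappa|S|}\ge N^{\sigma_1^2-1}\ge\sigma_1^2.$$

In the remaining case $\sigma_3=\Lambda\ge\max\{4\sigma_1,\sigma_2\}$. Put $t=\Lambda^2$ and $\hat x=x/\Lambda$, with degrees $\hat d$. Choose $S$ giving equality in (3) at $s=\Lambda$. On the $n=N-|S|$ nodes outside $S$, let $h_{uu'}=\langle\hat x_u,\hat x_{u'}\rangle_S$ if $u,u'\in U_S$, and $h_{uu'}=0$ otherwise. Put

$$r_u=\sum_{u'}(e^{h_{uu'}}-1),\qquad r=\sum_ur_u=N|S|\ell.$$

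The definition of $U_S$ gives $h_{uu'}\le\ell/16$, so $e^{h_{uu'}}-1\le N^{1/16}h_{uu'}$. By (4),

$$r_u\le N^{1/16}\sqrt\ell\,\|\hat d\|_2\le N^{0.9},\qquad r\le N^{1/16}\|\hat d\|_2^2\le N^{1.6}.$$

Thus $n\ge N/2$, and the numbers $s_u=1-r_u/n$ and their mean $\bar s=1-r/n^2$ lie in $[3/4,1]$. The matrix

$$P_{uu'}=\frac1n\Big(e^{h_{uu'}}-1+\frac{s_us_{u'}}{\bar s}\Big)$$

is doubly stochastic and satisfies $e^{h_{uu'}}/2\le nP_{uu'}\le e^{h_{uu'}}/\bar s$. The lower bound gives $\sum Ph\ge r/(2n)$. The upper bound gives $\sum P\log(nP)\le\sum Ph+2r/n$. Applying (9) to $th$,

$$\log E\exp\Big(t\sum_uh_{u,\pi u}\Big)\ge\frac{(t-5)r}{2n}\ge\frac{t-5}2|S|\ell.$$

When $\pi$ fixes $S$ pointwise, $\langle x,x^\pi\rangle\ge t\sum_uh_{u,\pi u}$. Hence $Z(x)\ge N^{|S|(t-7)/2}\ge t$. □

We can now state the detectability condition.

**Theorem 5.** *For every $B\ge1$ there is $C$ such that the following holds for all $N\ge C$, all $\sigma>0$ and every signal $x$ with entries at most $B\sigma$.*

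*(a) One test has risk at most $C\sigma/\Lambda(x)$ under every admissible noise.*

*(b) Under Gaussian noise of variance $\sigma^2$, and under Bernoulli noise with $\sigma^2=w_0(1-w_0)$, every test has risk at least $1-C\Lambda(x)/\sigma-N^{-0.002}$.*

*Proof.* Part (a) follows from Proposition 1, applied to the relabelings of $x/\sigma$, and Lemma 4(ii).

For (b), let $L$ be the likelihood ratio when $\pi$ is uniform. In the two models, its second moment under $H_0$ is

$$E\prod_{u<v}e^{x_{uv}x^\pi_{uv}/\sigma^2}\qquad\text{and}\qquad E\prod_{u<v}\big(1+x_{uv}x^\pi_{uv}/\sigma^2\big),$$

respectively. Both are at most $Z(x/\sigma)$. Every test therefore has risk at least

$$1-\tfrac12E_0|L-1|\ge1-\tfrac12\sqrt{Z(x/\sigma)-1}.$$

Lemma 3 finishes the proof when $\Lambda/\sigma$ is small. Otherwise the claim is trivial for large $C$. □

**Corollary 6.** *Let $0<q\le1/2$ and $q<p\le\min\{1,Aq\}$. Hide any nonempty graph $\Gamma$ in $G(N,q)$ by raising the probability of its edges to $p$, and put $\lambda=\Lambda(\Gamma)(p-q)/\sqrt q$. For $N\ge C$, the optimal risk lies between $1-C\lambda-N^{-0.002}$ and $C/\lambda$, where $C$ depends only on $A$.*

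*Proof.* Take $x=(p-q)\Gamma$. Apply (a) with $\sigma^2=p$ and $B=1$. Apply (b) with $\sigma^2=q(1-q)$ and $B=\sqrt{2A}$. □

### 3.2. Cliques without prior information

The test in Theorem 5 knows $x$ up to relabeling. For the model of [11] this knowledge is unnecessary, and the codegree condition can be dropped.

Partition the nodes into any number of cliques of sizes $n_i\ge1$. The mean weight is $w_i^{in}$ inside clique $i$, and $(w_i^{out}+w_j^{out})/2$ between cliques $i$ and $j$. Assume $w_i^{in}\ge w_i^{out}\ge w_0$. Let $x$ be the mean weight minus $w_0$, put $\Delta_i=w_i^{in}-w_i^{out}$, and define

$$\Lambda_c=\max\Big\{\sigma_2(x),\ \max_i\Delta_i\sqrt{(n_i-1)/\ell}\Big\}.$$

**Theorem 7.** *Consider all such models with $x\le B\sigma$.*

*(a) For each $K>0$, one test depending only on $N,w_0,\sigma,B,K$ has risk at most $C/K$ against every model with $\Lambda_c\ge K\sigma$, under every admissible noise.*

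*(b) For each individual model, Theorem 5(b) holds with $\Lambda_c$ in place of $\Lambda$.*

*Proof.* Rescale so that $\sigma=1$.

(a) We may assume $K':=\gamma K\ge2$. Among the signals with entries at most $B$, let $T_1$ consist of those with $\sigma_2\ge K$. Let $T_2$ consist of those having a set $S$, $|S|\ge2$, with $x_{uv}^2\ge K^2\ell/(|S|-1)$ for all distinct $u,v\in S$. Every model in question lies in $T_1\cup T_2$, and Lemma 4(i) gives $Z_*(\gamma T_1)\ge K'^2$.

Assign one such set $S$ to each member of $T_2$. Given a law on $T_2$, let $\nu_S$ be the probability of the set $S$. By Cauchy–Schwarz,

$$Ee^{\langle\gamma x,\gamma x'\rangle}\ge\sum_S\nu_S^2N^{K'^2|S|}\ge\Big(\sum_{|S|\ge2}N^{-K'^2|S|}\Big)^{-1}\ge N^{K'^2-1}\ge K'^2.$$

Apply Proposition 1 to $T_1$ and to $T_2$, and reject when either test rejects.

(b) Let $b$ equal $\Delta_i$ on the pairs inside clique $i$, and zero elsewhere. We claim that $\Lambda(b)\le4\Lambda_c$. To check this, normalize $\Lambda_c=1$. Clearly $\sigma_1(b)\le1$ and $\sigma_2(b)\le1$.

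Put $m_i=n_i-1$, and let $s_i$ be the number of nodes of $S$ in clique $i$. At $s=4$, that clique contributes at most

$$\tfrac1{16}\,s_i\,m_i^2\Delta_i^2\,e^{m_i\Delta_i^2/16}$$

to (3). If $m_i\Delta_i^2\le1$, this is at most $s_iN$. Otherwise (4) gives $m_i^{3/2}\le m_i^2\Delta_i\le N$. Since $m_i\Delta_i^2\le\ell$, the contribution is then at most $s_iN^{2/3+1/16}\ell$. Summing over $i$ proves the claim.

For $v$ in clique $i$, put $o_v=w_i^{out}-w_0$, and let $y_{uv}=o_v$. Then $x\le b+(y+y^T)/2$, so Lemma 2(i) gives $Z(x)\le\max\{Z(2b),Z(2y)\}$. For small $\Lambda_c$, Lemma 3 bounds $Z(2b)$. Since $o_v\le4d_v/N$, inequality (5) gives

$$Z(2y)\le E\exp\Big(\frac{64}N\sum_vd_vd_{\pi v}\Big)\le e^{192\Lambda_c^2}.$$

We conclude as in Theorem 5(b). □

## 4. EXAMPLES

### 4.1. Validation

Consider $k$ disjoint cliques of size $n\ge2$ and unit weight. The proof of Theorem 7 shows that $\Lambda\asymp\Lambda_c$, and solving (2) gives

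$$\Lambda^2\asymp\max\Big\{\frac n\ell,\ \frac{n^2}{N\log(1+N/(kn)^2)}\Big\}.$$

For $k=1$ this is of order $\max\{n/\ell,\ n^4/N^2\}$, in agreement with [3, 4]. For a perfect matching it is of order one, as found for bipartite matchings in [1].

### 4.2. Performance comparison

In our notation, the formula of [9] corresponds to

$$\Theta=\max\Big\{\frac\kappa\ell,\ \frac{\max_vd_v^2}{N\ell},\ \frac{(\sum_vd_v)^2}{N^2}\Big\}.$$

Every signal satisfies

$$\Theta/2\le\Lambda^2\le2\ell\,\Theta.$$

The lower bound follows from (1) and (4). For the upper bound, take $s^2=2\ell\Theta$. All exponents in (2) and (3) are then at most one, so the left sides are at most $2(\sum_vd_v)^2/(Ns^2)\le N$ and $2\sum_{v\in S}d_v^2/s^2\le N|S|$. Thus, in the range of Corollary 6, the formula of [9] holds for every graph up to a factor $O(\log N)$.

It does not hold up to a constant. Take the complete bipartite graph with sides $a=N^{1/5}$ and $b=N^{3/5}$. Here $a\le\kappa\le2a$ and $b^2=Na$, so $\Theta\le2a/\ell$. If $S$ is the small side, then $U_S$ contains the large side, and (3) requires $e^{a/s^2}-1\le\ell$. Therefore

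$$\frac{\Lambda^2}{\Theta}\ge\frac{\log N}{2\log(1+\log N)}.$$

The gain comes from guessing a small set and counting the nodes strongly attached to it. Tests of this kind were used for a single bipartite block in [6]. Theorem 5 shows that this mechanism, the densest subgraph and the degrees together account for every hidden graph.

## 5. CONCLUSION

We obtained a detectability condition for every hidden graph with bounded nonnegative weights. It is necessary and sufficient up to a constant factor, and attaining it requires only independence and a variance bound on the centered noise. For heterogeneous cliques it is attained without knowing their number, sizes or strengths. Our results do not cover signals of both signs, an unknown background level, or planted edge probabilities of larger order than the background.

## 6. REFERENCES

[1] L. Addario-Berry, N. Broutin, L. Devroye, and G. Lugosi. On combinatorial testing problems. *Annals of Statistics*, 38(5):3063–3092, 2010.

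[2] *Adaptive minimax detection of heterogeneous Gaussian blocks.* Preprint, arXiv:2612.47594.

[3] E. Arias-Castro and N. Verzelen. Community detection in dense random networks. *Annals of Statistics*, 42(3):940–969, 2014.

[4] C. Butucea and Yu. I. Ingster. Detection of a sparse submatrix of a high-dimensional noisy matrix. *Bernoulli*, 19(5B):2652–2688, 2013.

[5] O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. *Annales de l'IHP, Probabilités et Statistiques*, 48(4):1148–1185, 2012.

[6] J. Chhor and P. Knight. Optimal community detection in dense bipartite graphs. Preprint, 2025.

[7] V. H. de la Peña and E. Giné. *Decoupling: From Dependence to Independence*. Springer, 1999.

[8] G. P. Egorychev. The solution of van der Waerden's problem for permanents. *Advances in Mathematics*, 42:299–305, 1981.

[9] D. Elimelech and W. Huleihel. Detecting arbitrary planted subgraphs in random graphs. arXiv:2503.19069, 2025.

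[10] D. I. Falikman. Proof of the van der Waerden conjecture regarding the permanent of a doubly stochastic matrix. *Mathematical Notes*, 29:475–479, 1981.

[11] Y. Liu and M. Liu. Detecting hidden cliques from noisy observations. In *IEEE ICASSP*, 2015.

[12] R. Sinkhorn. A relationship between arbitrary positive matrices and doubly stochastic matrices. *Annals of Mathematical Statistics*, 35(2):876–879, 1964.

[13] X. Yu, I. Zadik, and P. Zhang. Counting stars is constant-degree optimal for detecting any planted subgraph. In *COLT*, 2024.
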